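# Domain Adaptation without the Ideal Joint Risk: Theory and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The bounds behind domain-adversarial learning contain an ideal joint risk $\lambda^*$, which depends on the learned representation and cannot be observed. They therefore do not show that training succeeds. We remove this term for a broad family of random shifts. The data and the source classifier are arbitrary, and the shift is one draw of a high-dimensional Gaussian field of any magnitude. Averaged over the shift, the source classifier needs only a small advantage at most points. Its errors are systematic, and the learner may be able to reproduce them exactly.

We prove that a linear model whose outputs are aligned with the source outputs cannot correlate with these errors, even with polynomially many nonlinear features. A convex adversarial program then turns accuracy near chance into accuracy near one without target labels, provided the features can approximate the labels. For additive shifts of a classifier's score, we also show that noisy gradient descent on any architecture can reproduce its supervised training trajectory in total variation.

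## 1. Introduction

A classifier trained in one environment often keeps only a trace of its accuracy in another. Unsupervised domain adaptation asks whether unlabeled data from the new environment can restore the rest.

On the theoretical side, Ben-David et al. (2010a) bound the target risk by the source risk, a discrepancy, and the ideal joint risk $\lambda^*$. Acuna et al. (2021) extend this to variational $f$-divergences, and Wang and Mao (2024) sharpen their discrepancy.

On the algorithmic side, adversarial training (Ganin et al., 2016) minimizes the first two terms over a representation. The third changes with the representation and can grow as the domains are aligned (Zhao et al., 2019; Johansson et al., 2019). Acuna et al. assume that it stays negligible. This leaves open why matching unlabeled distributions should produce correct labels.

Some assumption is unavoidable (Ben-David et al., 2010b). Existing answers usually restrict the shape or connectivity of the classes. We assume instead that the shift is random. This is different from independent label noise: a single draw affects all examples, so more data makes the resulting errors easier to learn.

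**Contributions.** We prove a target-risk bound in which every term that depends on the hypothesis is observable (Theorem 1). Minimizing it is a convex problem, and the minimizer competes with the best hypothesis chosen using target labels (Theorem 2). For additive shifts we treat arbitrary architectures (Theorem 3). As an application, sub-Gaussian data with a margin can be adapted in polynomial time to a random linear shift of any fixed magnitude (Corollary 1). Our condition on the size of the class cannot be dropped by any algorithm (Proposition 1).

## 2. Preliminaries

A latent example $z\sim P$ has a label $y(z)\in\{1,\dots,k\}$. Let $\Delta\subset\mathbb R^k$ be the probability simplex, with vertices $e_1,\dots,e_k$, and let $\Phi$ be the standard normal distribution function. We condition on the source data and on a source classifier $F:\mathcal X\to\Delta$, which can be any measurable map.

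**Definition 1 (Gaussian shift).** Let $G(z)\in\mathbb R^r$ be a jointly measurable centered Gaussian field, drawn once and independently of all examples. The target input is
$$x=\Psi(z,G(z)),$$
where $\Psi$ is an arbitrary measurable map. Let $\rho(z,z')$ be the largest correlation between a linear functional of $G(z)$ and one of $G(z')$, or $0$ if either vector is constant. For independent $z,z'\sim P$, put
$$\delta_J=\big(\mathbb E\,\rho(z,z')^{2J+2}\big)^{1/2}.$$

The learner receives $F$ and unlabeled inputs $x_1,\dots,x_n$, generated by i.i.d. $z_i\sim P$ and the same $G$. It knows neither $P$, nor $\Psi$, nor the law of $G$. The target risk of $h:\mathcal X\to\mathbb R^k$ is
$$R_T(h)=P\big(h_y(x)\le\max_{c\ne y}h_c(x)\big).$$

**The advantage of the source classifier.** Let $m(z)=\mathbb E_G F(\Psi(z,G(z)))$. For $\beta\in(0,1]$, put
$$\omega_\beta=P\big(m_y(z)-\max_{c\neq y}m_c(z)<\beta\big).$$
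For a binary classifier, $\omega_\beta=0$ says that each point is classified correctly with probability at least $(1+\beta)/2$ over the shift.

**Hypotheses.** We use $h\in\mathcal H^k$, where $\mathcal H$ is a linear space of functions containing the constants.

**Definition 2 (latent dimension).** $\mathcal H$ has latent dimension at most $p$ if some nonrandom space $V$ of dimension at most $p$ almost surely contains $z\mapsto h(\Psi(z,G(z)))$ for all $h\in\mathcal H$.

**Examples.** Let $u=u(z)\in\mathbb R^d$ be a clean input, let $\psi(z)\in\mathbb R^q$ be arbitrary features, and let $\Gamma$ have i.i.d. centered Gaussian entries. The features may be nonlinear and may depend on the label. For $G(z)=\Gamma\psi(z)$, the quantity $\rho$ is the absolute cosine between $\psi(z)$ and $\psi(z')$.

- *Random deformation.* Take $x=u+\Gamma\psi(z)$. Polynomials of degree $\ell$ in $x$ have latent dimension at most $(d+q+1)^\ell$.
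- *Mismatched layer.* Take $x=(u,(W+\Gamma)\psi(u))$, and let $F$ be any deep network applied to the second block. Then $\mathcal H$ can be the span of any $p$ fixed features of $u$.

## 3. Discrepancies and Generalization Bounds

The bound of Acuna et al. (2021, Theorem 2) reads
$$R_T(h)\le R_S(h)+\mathrm D^\phi_{h,\mathcal H}(P_s\|P_t)+\lambda^*.$$
We will replace the source risk by disagreement with the source classifier on target inputs, and measure the discrepancy at the output layer.

### 3.1 Measuring discrepancy at the output layer

Let $\phi\ge0$ be convex and superlinear with $\phi(1)=0$. Examples are $(t-1)^2$ for Pearson $\chi^2$ and $t\log t-t+1$ for KL. The conjugate $\phi^*$ is then finite, and $\phi^*(0)=0$. Let $\nu$ be the law of the source outputs. We use only that $\nu$ is supported on $\Delta$.

Fix an integer $J\ge1$ and $\varepsilon\in(0,1/2]$, and set
$$M=\frac1{2\Phi(-J/\varepsilon)}=e^{O(J^2/\varepsilon^2)},\qquad T_0(v)=\frac{M^2}{\varepsilon}\operatorname{dist}(v,\Delta)^2 .$$

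**Definition 3 (output discrepancy).** For any class $\mathcal T$ of critics $\mathbb R^k\to\mathbb R$ containing $T_0$, let
$$D(h)=\sup_{T\in\mathcal T}\ \frac1n\sum_iT(h(x_i))-\mathbb E_\nu\,\phi^*(T).$$

This is the usual variational $f$-discrepancy, with the target in the first argument. Taking $T=T_0$ gives
$$D(h)\ge\frac{M^2}{\varepsilon}Q(h),\qquad Q(h):=\frac1n\sum_i\operatorname{dist}(h(x_i),\Delta)^2. \tag{3.1}$$

Thus aligned outputs are nearly bounded. The next two lemmas explain why this matters. Their norms refer to the standard Gaussian measure on $\mathbb R^r$, and no constant depends on $r$.

**Lemma 1 (nearly bounded polynomials are nearly constant).** If $\pi$ is a polynomial of degree at most $J$ and $\pi=b+e$, then
$$\|\pi-\mathbb E\pi\|_1\le2\varepsilon\,(\|b\|_\infty+M\|e\|_1).$$

**Lemma 2 (decomposition).** Every measurable $f:\mathbb R^r\to[0,1]$ can be written as
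$$f=\mathbb Ef+s+\xi,\qquad \|s\|_1\le\varepsilon,\quad\|\xi\|_\infty\le M,\quad\|\xi\|_2^2\le M,$$
where $\xi$ is orthogonal to every polynomial of degree at most $J$.

Apply Lemma 2 to the prediction of $F$ at one point, viewed as a function of the shift. A bounded hypothesis barely correlates with $s$. A linear class of moderate dimension barely correlates with $\xi$, because high-degree terms at different points are almost uncorrelated. An aligned hypothesis from such a class therefore sees only the mean $m$.

### 3.2 Generalization bounds without $\lambda^*$

Let $\bar h(x)$ be the Euclidean projection of $h(x)$ onto $\Delta$. Define
$$A(h)=1-\frac1n\sum_i\langle F(x_i),h(x_i)\rangle,\qquad A_0=1-\frac1n\sum_i m_{y_i}(z_i),$$
$$\hat L(h)=1-\frac1n\sum_i\bar h_{y_i}(x_i).$$
Here $A(h)$ is the observable disagreement with $F$, the baseline $A_0$ does not depend on $h$, and $\hat L$ is the loss on the true target labels.

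**Theorem 1 (generalization bound).** Consider any Gaussian shift, any $\mathcal H$ of latent dimension at most $p$, and any $\beta\in(0,1]$. There is a random variable $\Xi\ge0$ such that almost surely, for all $h\in\mathcal H^k$,
$$R_T(h)\le\frac2\beta\big(A(h)-A_0+D(h)+\Xi\big), \tag{3.2}$$
$$A(h)-A_0\le\hat L(h)+D(h)+\Xi. \tag{3.3}$$
Its expectation over the shift and the sample satisfies
$$\mathbb E\,\Xi\le2k\varepsilon+2\omega_\beta+k\sqrt{M\Big(\frac pn+\sqrt p\,\delta_J\Big)}+\sqrt{\frac{2kp\log(nk)}n}. \tag{3.4}$$

Inequality (3.2) has no unobservable term that training can increase. Inequality (3.3) shows that the bound is small at every aligned hypothesis with small true loss.

Suppose the shift has effective dimension $d$, meaning that $\mathbb E\rho^{2j}\le(Cj/d)^j$ for all $j$. If $p=O(d^\ell)$, then $J=\ell$ gives $\sqrt p\,\delta_J=O(d^{-1/2})$. So the class can be larger than the dimension of the shift by any fixed power. For fixed accuracy, the sample size is nearly linear in $p$.

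## 4. Training Algorithms

### 4.1 A convex adversarial game

Theorem 1 suggests minimizing $A(h)+D(h)$. For $\mathcal T=\{tT_0:0\le t\le1\}$, this is a convex–concave game between the hypothesis and the critic. Its hard-constraint version is a linear program:
$$\min_{h\in\mathcal H^k}A(h)\quad\text{subject to}\quad h(x_i)\in\Delta\ \text{ for all }i. \tag{4.1}$$
Define the supervised benchmark
$$\mathrm{opt}=\inf\big\{\mathbb E_z[1-h_y(x)]:\ h\in\mathcal H^k,\ h(x)\in\Delta\text{ for }P\text{-almost every }z\big\}.$$

**Theorem 2 (end-to-end guarantee).** In the setting of Theorem 1, every minimizer $\hat h$ of $A+D$ satisfies
$$R_T(\hat h)\le\frac2\beta\Big(\inf_{h\in\mathcal H^k}\big[\hat L(h)+2D(h)\big]+2\Xi\Big).$$
Every solution $\hat h$ of the convex game above, or of (4.1), satisfies
$$\mathbb E\,R_T(\hat h)\le\frac2\beta\big(\mathbb E\,\mathrm{opt}+2\,\mathbb E\,\Xi\big).$$

Program (4.1) has no tuning parameters, so its guarantee holds with the best $J$, $\varepsilon$ and $\beta$. It constrains only the support of the outputs, and so it tolerates label shift.

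### 4.2 Arbitrary architectures

A deep network can be bounded and still copy $F$, so Theorem 1 does not extend to it. When the shift is additive, we can instead cancel the low-degree part of the error in advance.

Let $y\in\{\pm1\}$ and $x=(u,v)$. Here $u=u(z)$ is the raw input, and
$$v=\mu(z)+\sigma G(z),\qquad y\,\mu(z)\in[\gamma,1],$$
is the score of the source model. The field $G$ is scalar with unit variance. The parameters $\sigma>0$ and $\gamma\in(0,1]$ are known. For an integer $K\ge1$, put
$$q_K(t)=\frac{\int_0^t(1-s^2/4)^K\,ds}{\int_0^2(1-s^2/4)^K\,ds},\qquad\eta=3\sqrt K\,e^{-K\gamma^2/12}.$$
Define corrected labels
$$\tilde y_i=\mathbb E_{g\sim N(0,1)}\,q_K(v_i+\mathrm i\sigma g),\qquad \mathrm i=\sqrt{-1}.$$
Each is an explicit real polynomial in $v_i$.

Consider $N$ steps of supervised noisy gradient descent,
$$\theta_{t+1}=\theta_t-\alpha_t\Big(\frac1n\sum_i g_t(\theta_t,u_i,y_i)+\tau\zeta_t\Big),\qquad\zeta_t\sim N(0,I).$$
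The initialization and the noise vectors are independent of each other and of the data and shift. The $g_t$ are arbitrary measurable maps with $|g_t|\le1$, such as clipped gradients of any loss for any network. Write $g_t=g_t^0(\theta,u)+y\,g_t^1(\theta,u)$. The *unsupervised run* replaces $y_i$ by $\tilde y_i$ in this expression.

**Theorem 3 (simulating supervised training).** Let $B=\max\{2,\,16\sigma^2(2K+1)/\gamma^2\}$. Suppose that $\delta_K\le(2B)^{-K-1}$ and $n\ge B^{2K+1}$. Then the laws of the two trajectories, given the sample and the shift, have expected total variation distance at most $\eta\sqrt N/\tau$. In particular, their expected target risks differ by at most this amount.

Fix $\sigma$, $\gamma$ and the accuracy. Then $K=O(\log(N/\tau))$ suffices, the effective dimension need only be polylogarithmic in $N/\tau$, and $n=(N/\tau)^{O(\log\log(N/\tau))}$. The number of parameters does not enter the bound.

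## 5. Consequences and Limits

**Corollary 1 (random linear shifts).** Fix $\sigma,C>0$ and $\alpha,\gamma\in(0,1]$. Let $(u,y)\in\mathbb R^d\times\{\pm1\}$ have any law such that
$$|u|=\sqrt d,\qquad \mathbb E\langle u,u'\rangle^{2j}\le(Cjd)^j\ \text{ for all }j,\qquad y\langle w,u\rangle\in[\gamma,1],$$
where $u'$ is an independent copy and $w$ is a unit vector. Let $x=(I+\sigma\Gamma/\sqrt d)u$, where $\Gamma$ has i.i.d. standard Gaussian entries. Let $F$ predict $\operatorname{sign}\langle w,x\rangle$.

There is $\ell=\ell(\alpha,\gamma,\sigma)$ with the following property. For all $d\ge d_0(\alpha,\gamma,\sigma,C)$, program (4.1) over polynomials of degree at most $\ell$, with $n=d^{\ell+1}$, has expected target risk at most $\alpha$. The program has size polynomial in $d$.

**Proposition 1 (limits).**

**(a)** In Corollary 1, let $u$ be uniform on $\{\pm1\}^d$, with $y=u_1$ and $w=e_1$. Every classifier chosen without target data has expected risk at least $\Phi(-1/\sigma)$. Over one-hot linear threshold functions, a class of VC dimension $d$, problem (4.1) is solved by $F$, which has exactly that expected risk.

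**(b)** For every $p$ and $\sigma$, there is a family of problems with $\mathrm{opt}=0$, with $\omega_\beta=0$ for $\beta=2\Phi(1/\sigma)-1$, and with $\sqrt p\,\delta_J=1$ for all $J$. Every learner has expected risk at least $\Phi(-1/\sigma)$ on some member, even with unlimited data.

The bound $\Phi(-1/\sigma)$ tends to $1/2$ as $\sigma$ grows. Part (a) shows that the gain in Corollary 1 comes from the unlabeled data, and that VC dimension cannot replace $p$. That example also has $2^dd!$ exact linear alignments, one for each symmetry of the cube. Our guarantee therefore does not need the alignment to be identifiable from the marginals. Part (b) shows that the term $\sqrt p\,\delta_J$ in (3.4) cannot be dropped.

## 6. Related Work

**Theory.** Discrepancy testers (Chandrasekaran et al., 2024; Klivans et al., 2026) give efficient guarantees, but may reject a harmful shift instead of correcting it. Gulrajani and Hashimoto (2022) recover linear domain maps under asymmetry conditions, which fail in Proposition 1(a). Dong, Liu and Mao (2025) study average-case adaptation through information-theoretically optimal learners.

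**Learning from weak predictors.** These results are the closest to ours. Chen et al. (2020) and Frei et al. (2022) prove that self-training improves linear classifiers under Gaussian or mixture-model conditions on the data. Wei et al. (2021) and Cai et al. (2021) assume that classes expand under augmentation, and analyze minimizers of nonconvex objectives. Dong et al. (2025) and Medvedev et al. (2025) analyze weak-to-strong regression through feature mismatch or early stopping. To our knowledge, no earlier efficient guarantee covers arbitrary source classifiers, classes with no shape or connectivity assumption, and errors that the learner can represent.

**Support alignment.** Relaxed and support-based alignment were proposed by Wu et al. (2019) and Tong et al. (2022). Theorem 1 shows that such a constraint can correct labels.

**Techniques.** Lemma 1 adapts the Maurey–Pisier rotation argument, which Eskenazis and Ivanisvili (2020) combine with Bernstein's inequality. The duality in Lemma 2 resembles approximate resilience (Dachman-Soled et al., 2015). Our projection estimate is related to dimension lower bounds for linear methods (Kamath et al., 2020). Theorem 3 uses imaginary-noise correction (Stefanski, 1989), corrected losses (Natarajan et al., 2013), and a trajectory comparison in the style of Abbe and Sandon (2020).

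## 7. Conclusions

Under a Gaussian shift, alignment prevents a linear model from learning the systematic errors of a source classifier. This gives a bound without $\lambda^*$ and an efficient algorithm that minimizes it.

The guarantees are averages over the shift. The factor $M$ is independent of the dimension but exponential in $J^2/\varepsilon^2$, and we do not know whether this is necessary. For deep networks we treat only additive shifts of known variance, with a slightly superpolynomial sample size. Gradient reversal on hidden layers is not covered.

# Supplementary Material

## A. Classical facts

**Riesz interpolation** (Zygmund, 1959). There are angles $\theta_1,\dots,\theta_{2J}$ and reals $c_l$ with $\sum_l|c_l|=J$ such that $f'(0)=\sum_lc_lf(\theta_l)$ for every trigonometric polynomial $f$ of degree at most $J$.

**Gaussian $L^1$ Poincaré inequality** (Pisier, 1986). For a polynomial $\pi$ of a standard Gaussian vector, $\|\pi-\mathbb E\pi\|_1\le2\,\mathbb E|\nabla\pi|$.

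**Decay of high-degree correlations.** Let $\xi$ and $\xi'$ be square-integrable functions of $G(z)$ and $G(z')$. Suppose each is orthogonal to the polynomials of degree at most $J$ in its argument. Then
$$|\mathbb E\,\xi\xi'|\le\rho(z,z')^{J+1}\|\xi\|_2\|\xi'\|_2. \tag{A.1}$$

To see this, whiten both vectors on their supports and apply a singular value decomposition. The cross-covariance becomes diagonal, with entries $\rho_l\in[0,\rho]$. Normalized Hermite products then satisfy $\mathbb E H_aH'_b=\mathbf 1_{a=b}\prod_l\rho_l^{a_l}$, where unmatched coordinates have $\rho_l=0$. Expand both functions and apply Cauchy–Schwarz.

## B. Proofs

### Proof of Lemma 1

Assume $\pi$ is nonconstant, so that $\nabla\pi\neq0$ almost everywhere. Let $g,g'$ be independent standard Gaussian vectors, and put $g_\theta=g\cos\theta+g'\sin\theta$. The map $\theta\mapsto\pi(g_\theta)$ is a trigonometric polynomial of degree at most $J$. By Riesz interpolation, almost surely,
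$$|\langle\nabla\pi(g),g'\rangle|\le J\|b\|_\infty+\sum_l|c_l|\,|e(g_{\theta_l})|.$$

Let $E$ be the event that $|\langle\nabla\pi(g),g'\rangle|\ge(J/\varepsilon)|\nabla\pi(g)|$. Given $g$, it has probability $1/M$. Multiply the last display by $\mathbf 1_E$ and take expectations. Each $g_{\theta_l}$ is standard Gaussian, so
$$\frac{J}{\varepsilon M}\,\mathbb E|\nabla\pi|\le\frac JM\|b\|_\infty+J\|e\|_1.$$
Hence $\mathbb E|\nabla\pi|\le\varepsilon(\|b\|_\infty+M\|e\|_1)$. The Poincaré inequality completes the proof. ∎

### Proof of Lemma 2

On $L^1$, define the seminorm
$$\|a\|_*=\inf_{a=b+e}\big(\|b\|_\infty+M\|e\|_1\big).$$
For every polynomial $\pi$ of degree at most $J$, Lemma 1 gives
$$|\mathbb E(f-\mathbb Ef)\pi|=\big|\mathbb E(f-\tfrac12)(\pi-\mathbb E\pi)\big|\le\varepsilon\|\pi\|_*.$$
By Hahn–Banach, the functional $\pi\mapsto\mathbb E(f-\mathbb Ef)\pi$ extends to $L^1$ with the same bound.

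Since $\|\cdot\|_*\le M\|\cdot\|_1$, the extension is integration against some $s$ with $\|s\|_\infty\le\varepsilon M$. Since $\|\cdot\|_*\le\|\cdot\|_\infty$, testing on $\operatorname{sign}s$ gives $\|s\|_1\le\varepsilon$. Together these give $\|s\|_2\le\varepsilon\sqrt M$.

The function $\xi=f-\mathbb Ef-s$ is orthogonal to all polynomials of degree at most $J$. As $\varepsilon\le1/2$ and $M\ge2$,
$$\|\xi\|_\infty\le1+\varepsilon M\le M,\qquad\|\xi\|_2\le\tfrac12+\varepsilon\sqrt M\le\sqrt M.\qquad∎$$

### Proof of Theorem 1

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. As a function of $z$, each hypothesis belongs to $V^k$. We prove all estimates uniformly on this nonrandom space.

*Step 1: aligned hypotheses do not correlate with the errors.* Define
$$\Xi_0=\sup_{h\in V^k}\Big(|\langle F-m,\bar h\rangle_n|-M\sqrt{kQ(h)}\Big)_+.$$
Condition on $z_1,\dots,z_n$. For each $i$ and each class $c$, apply Lemma 2 to $F_c(\Psi(z_i,\cdot))$, after whitening $G(z_i)$ on its support. This gives
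$$F_c(x_i)-m_c(z_i)=s_{c,i}+\xi_{c,i}.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the evaluation vectors of $V$. It does not depend on $G$, and $\operatorname{tr}\Pi=\|\Pi\|_{\rm F}^2\le p$. Since $(I-\Pi)h_c=0$,
$$\langle F_c-m_c,\bar h_c\rangle_n=\langle s_c,\bar h_c\rangle_n+\langle\Pi\xi_c,\bar h_c\rangle_n+\langle\xi_c,(I-\Pi)(\bar h_c-h_c)\rangle_n.$$
Summed over $c$, the last terms are at most $M\sum_c\|\bar h_c-h_c\|_n\le M\sqrt{kQ(h)}$ in absolute value. Because $0\le\bar h_c\le1$,
$$\Xi_0\le\sum_c\Big(\frac1n\sum_i|s_{c,i}|+\|\Pi\xi_c\|_n\Big).$$

By (A.1) and Cauchy–Schwarz,
$$\mathbb E_G\|\Pi\xi_c\|_n^2=\frac1n\sum_{i,l}\Pi_{il}\,\mathbb E_G\,\xi_{c,i}\xi_{c,l}\le\frac Mn\Big(p+\sqrt p\,\Big(\sum_{i\ne l}\rho(z_i,z_l)^{2J+2}\Big)^{1/2}\Big).$$
These estimates bound $\mathbb E_G\Xi_0$. Averaging over the sample and using Jensen's inequality,
$$\mathbb E\,\Xi_0\le k\varepsilon+k\sqrt{M(p/n+\sqrt p\,\delta_J)}. \tag{B.1}$$

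*Step 2: disagreement tracks the true loss.* Put $S(h)=\langle m,e_y-\bar h\rangle_n$. Then
$$A(h)-A_0=S(h)-\langle F-m,\bar h\rangle_n-\langle F,h-\bar h\rangle_n.$$
The last term is at most $\sqrt{Q(h)}$ in absolute value. By the arithmetic–geometric mean inequality and (3.1),
$$|A(h)-A_0-S(h)|\le\Xi_0+2M\sqrt{kQ(h)}\le\Xi_0+k\varepsilon+D(h). \tag{B.2}$$

At each point,
$$\langle m,e_y-\bar h\rangle=\sum_{c\ne y}\bar h_c\,(m_y-m_c).$$
This lies between $-1$ and $1-\bar h_y$. It is at least $\beta(1-\bar h_y)$ wherever $m_y-\max_{c\ne y}m_c\ge\beta$. Let $\hat\omega$ be the fraction of sample points where that condition fails. Then $\mathbb E\hat\omega=\omega_\beta$ and
$$\beta\hat L(h)-2\hat\omega\le S(h)\le\hat L(h). \tag{B.3}$$

*Step 3: from the sample to the population.* Projection onto $\Delta$ preserves the weak order of the coordinates. An error therefore implies $\bar h_y\le1/2$, so the empirical risk satisfies $\hat R_T(h)\le2\hat L(h)$.

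Let $\Xi_1=\sup_{h\in V^k}(R_T(h)-\hat R_T(h))$. Taking $h=0$ shows that $\Xi_1\ge0$. The error pattern on the sample is determined by which of $n(k-1)$ linear forms in at most $kp$ variables are positive. By Sauer's lemma, there are at most $(nk)^{kp}$ patterns. Symmetrization and Massart's finite-class lemma give
$$\mathbb E\,\Xi_1\le2\sqrt{2kp\log(nk)/n}. \tag{B.4}$$

Set $\Xi=\Xi_0+k\varepsilon+2\hat\omega+\Xi_1/2$. Combining $R_T\le2\hat L+\Xi_1$ with (B.2) and the lower bound in (B.3) proves (3.2). The upper bound in (B.3) and (B.2) prove (3.3). Finally, (B.1) and (B.4) prove (3.4). ∎

### Proof of Theorem 2

Use (3.2), the optimality of $\hat h$, and (3.3), in that order. For any $h$,
$$\tfrac\beta2R_T(\hat h)\le A(h)+D(h)-A_0+\Xi\le\hat L(h)+2D(h)+2\Xi.$$

For the second claim, take $\mathcal T=\{tT_0:0\le t\le1\}$, so that $D=(M^2/\varepsilon)Q$. Condition on $G$, and fix any $h$ admissible in the definition of $\mathrm{opt}$. Almost surely $D(h)=0$ and $h$ is feasible for (4.1).

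A solution of (4.1) has $D(\hat h)=0$ and $A(\hat h)\le A(h)$, so the display holds for it as well. Moreover, $\mathbb E[\hat L(h)\mid G]=\mathbb E_z[1-h_y(x)]$. Take conditional expectations, minimize over $h$, and average over $G$. ∎

### A flat polynomial

**Lemma 3.** The polynomial $q_K$ has degree $2K+1$ and maps $[-1,1]$ into itself. If $y\mu\in[\gamma,1]$ with $y=\pm1$, then $|q_K(t)-y|\le\eta$ for all complex $t$ with $|t-\mu|\le\gamma/4$.

*Proof.* The polynomial is odd and increasing on $[-2,2]$, and $q_K(2)=1$. This gives the first claim and lets us assume $y=1$.

Write $t=a+\mathrm ib$. Then $3\gamma/4\le a\le5/4$ and $|b|\le\min\{a/3,1/4\}$. Join $t$ to $a$ vertically, and then $a$ to $2$. This path has length at most $9/4$. On the vertical part,
$$|1-s^2/4|^2=1-\tfrac12\operatorname{Re}s^2+\tfrac1{16}|s|^4\le1-0.32a^2\le e^{-\gamma^2/6}.$$
On the real part, $0\le1-s^2/4\le1-9\gamma^2/64\le e^{-\gamma^2/12}$.

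The denominator of $q_K$ is at least $\int_0^{1/\sqrt K}(1-Ks^2/4)\,ds\ge3/(4\sqrt K)$. Hence $|q_K(t)-1|\le3\sqrt K e^{-K\gamma^2/12}$. ∎

### Proof of Theorem 3

The Hermite polynomials satisfy $\mathrm{He}_j(t)=\mathbb E(t+\mathrm ig)^j$. Expanding $q_K-y_i$ around $\mu(z_i)$ therefore gives
$$\tilde y_i-y_i=\sum_{j=0}^{2K+1}a_{ij}\,\sigma^j\,\mathrm{He}_j(G(z_i)),$$
where the $a_{ij}$ are its Taylor coefficients. Lemma 3 and Cauchy's estimate give $|a_{ij}|\le\eta(4/\gamma)^j$.

Standard Gaussians with correlation $\varrho$ satisfy $\mathbb E\,\mathrm{He}_j\mathrm{He}_{j'}=\mathbf 1_{j=j'}\,j!\,\varrho^j$. Since $j!\le(2K+1)^j$ in our range,
$$C_{il}:=\big|\mathbb E_G(\tilde y_i-y_i)(\tilde y_l-y_l)\big|\le\eta^2\sum_{j=0}^{2K+1}\big(B\rho(z_i,z_l)\big)^j.$$
The hypothesis on $\delta_K$ and Jensen's inequality give $\mathbb E\rho^j\le(2B)^{-j}$ for $j\le2K+1$. Thus $\mathbb EC_{il}\le2\eta^2$ for $i\ne l$. Also $C_{ii}\le2\eta^2B^{2K+1}\le2\eta^2n$. It follows that
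$$\frac1{n^2}\,\mathbb E\sum_{i,l}C_{il}\le4\eta^2. \tag{B.5}$$

Given the sample and $G$, let $\mathbb S$ and $\mathbb U$ be the laws of the supervised and unsupervised trajectories. Their transitions are Gaussian with the same covariance. By the chain rule,
$$\mathrm{KL}(\mathbb S\|\mathbb U)\le\frac1{2\tau^2}\sum_{t<N}\mathbb E_{\mathbb S}\Big|\frac1n\sum_i(\tilde y_i-y_i)\,g_t^1(\theta_t,u_i)\Big|^2.$$

The law $\mathbb S$ depends only on $z_1,\dots,z_n$. We may therefore average over $G$ with $\theta_t$ held fixed. Since $|g_t^1|\le1$, (B.5) gives $\mathbb E\,\mathrm{KL}\le2N\eta^2/\tau^2$. Pinsker's and Jensen's inequalities give the total variation bound. The statement about risks follows because, given $G$, the risk is a $[0,1]$-valued function of the trajectory. ∎

### Proof of Corollary 1

Take $G(z)=\Gamma u/\sqrt d$. It is standard Gaussian at each point, and $\rho=|\langle u,u'\rangle|/d$. The classifier $F$ is correct at $z$ with probability $\Phi(y\langle w,u\rangle/\sigma)$. Hence $\omega_\beta=0$ for $\beta=2\Phi(\gamma/\sigma)-1$.

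Choose $K$ with $\eta\le\alpha\beta/2$, and put $\ell=2K+1$. Let $V$ be the polynomials of degree at most $\ell$ in $u$, so that $p\le(d+1)^\ell$. The matrix $W=I+\sigma\Gamma/\sqrt d$ is almost surely invertible. By Lemma 3, the hypothesis
$$h_{\pm}(x)=\tfrac12\big(1\pm q_K(\langle w,W^{-1}x\rangle)\big)$$
shows that $\mathrm{opt}\le\eta/2$.

Apply Theorem 2 with $k=2$, $J=\ell$ and $\varepsilon=\alpha\beta/64$. The term $\mathrm{opt}$ contributes at most $\alpha/2$ to the risk bound, and the term $2k\varepsilon$ contributes $\alpha/4$. The constant $M$ does not depend on $d$, while $p\log n/n\to0$ and
$$\sqrt p\,\delta_\ell\le(d+1)^{\ell/2}\big(C(\ell+1)/d\big)^{(\ell+1)/2}\to0.$$
The remaining terms are therefore below $\alpha/4$ for large $d$. ∎

### Proof of Proposition 1

**(a)** After averaging over $\Gamma$, the law of $x$ given $u$ is $N(u,\sigma^2I)$. The coordinates of $u$ are independent, so the Bayes rule is $\operatorname{sign}x_1$, with risk $\Phi(-1/\sigma)$. This rule is $F$. It is feasible for (4.1) over the threshold class, and it attains the least possible value $A(F)=0$.

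**(b)** Let $z$ be uniform on $\{1,\dots,p\}$, and let the $G(z)$ be independent standard Gaussians. For each labeling $(y_z)\in\{\pm1\}^p$, put $x=(z,\,y_z+\sigma G(z))$. In every problem, the source consists of inputs $(0,y)$ with uniform labels, and $F$ predicts the sign of the second coordinate.

Let $\mathcal H$ contain all functions of the first coordinate. Its latent dimension is $p$, and $\mathrm{opt}=0$. Each point is classified correctly with probability $\Phi(1/\sigma)$. Also $\rho(z,z')=\mathbf 1_{z=z'}$, so $\delta_J=p^{-1/2}$.

Draw the labeling uniformly at random. The learner's data depend on it only through the $p$ independent numbers $y_z+\sigma G(z)$. The Bayes error for each label is $\Phi(-1/\sigma)$. Some fixed labeling therefore forces at least this expected risk. ∎
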